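# A Short Proof of the Barros–Frenk Theorem on Cutting Planes and Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros and Frenk gave a cutting plane algorithm for minimizing $\max_i f(w_i(x))$ over a compact set, where the finitely many maps $w_i$ are continuous and $f$ is boundedly lower subdifferentiable. They proved that it converges and that, for ratios with positive denominators and a suitable choice of lower subgradients, it is the Dinkelbach-type algorithm of Crouzeix, Ferland, and Schaible. We derive both results from one inequality between points of the domain of $f$. The same inequality gives an iteration bound for the general method and the known linear rate in the fractional case. We also reprove that positivity constraints on the denominators can be omitted from the subproblems, provided that the starting point satisfies them and that each numerator is nonnegative and vanishes only where its denominator is positive.

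**Key Words.** Cutting plane algorithms, lower subgradients, generalized fractional programming, Dinkelbach-type algorithm.

## 1. Introduction

Throughout, $\mathscr X\subseteq\mathbb R^n$ is nonempty and compact, $I=\{1,\dots,m\}$, and the maps $w_i:\mathscr X\to\mathscr K\subseteq\mathbb R^p$, $i\in I$, are continuous. Given a boundedly lower subdifferentiable function $f:\mathscr K\to\mathbb R$, we study

$$
\text{(P)}\qquad \vartheta:=\inf_{x\in\mathscr X}h(x),\qquad h(x):=\max_{i\in I}f(w_i(x)).
$$

Barros and Frenk (Ref. 1) extended the cutting plane method of Plastria (Ref. 2) to (P). Their main result is that the extension solves (P) and contains the Dinkelbach-type algorithm (Refs. 3 and 4) as a special case. We prove this result under the same hypotheses, without using any statement from these papers.

Each cut is a maximum over $i\in I$, so any one of its terms bounds it from below. We always take the term that is active for $h$ at the *new* iterate. This gives inequality (3) below, which involves only the active image points in $\mathbb R^p$ and no longer mentions $x$ or $i$. In Section 2, the Cauchy–Schwarz inequality turns (3) into convergence. In Section 3, the inner product in (3) is evaluated exactly for a ratio, which gives the reduction and the linear rate together. Section 4 treats denominators of arbitrary sign. Each section ends with a comparison with earlier work.

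## 2. Cutting Plane Method

Following Ref. 2, a vector $\alpha\in\mathbb R^p$ is a lower subgradient of $f$ at $z\in\mathscr K$ if

$$
f(z)+\langle y-z,\alpha\rangle\le f(y),\qquad\text{for all } y\in\mathscr K\text{ with } f(y)<f(z). \tag{1}
$$

Our hypothesis on $f$ means that, for some $N>0$, every $z\in\mathscr K$ has a lower subgradient of Euclidean norm at most $N$. Applying (1) at whichever of two points has the larger value gives $|f(y)-f(z)|\le N\|y-z\|$. Thus $h$ is continuous and $\vartheta$ is attained.

The algorithm of Ref. 1 reads as follows.

**Step 1.** Pick $x_0\in\mathscr X$ and put $j=0$.

**Step 2.** Put $\mu_j:=h(x_j)$. Pick $i_j\in I$ such that $z_j:=w_{i_j}(x_j)$ satisfies $f(z_j)=\mu_j$, and pick a lower subgradient $\alpha_j$ at $z_j$ with $\|\alpha_j\|\le N$. Stop if $\alpha_j=0$. Otherwise, form the cut

$$
h_j(x):=\mu_j+\max_{i\in I}\,\langle w_i(x)-z_j,\alpha_j\rangle .
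$$

**Step 3.** Increase $j$ by one and compute

$$
\ell_j:=\min_{x\in\mathscr X}\ \max_{k<j}h_k(x),\qquad U_j:=\min_{k<j}\mu_k .
$$

**Step 4.** Stop if $\ell_j\ge U_j$. Otherwise, let $x_j$ be any point attaining $\ell_j$ and go to Step 2.

On stopping, the algorithm returns an iterate $\bar x$ with the smallest value of $h$ found.

**Lemma 2.1.** Whenever $\ell_j$ is computed,

$$
\min\{\ell_j,U_j\}\le\vartheta. \tag{2}
$$

If $x_j$ is generated, then

$$
\mu_k+\langle z_j-z_k,\alpha_k\rangle\le\ell_j\le\vartheta,\qquad\text{for all }k<j. \tag{3}
$$

**Proof.** If $h(x)<U_j$, then (1) applies with $y=w_i(x)$ and $z=z_k$ for all $i\in I$ and $k<j$. It gives $h_k(x)\le h(x)$, so $\ell_j\le h(x)$. Hence every $x\in\mathscr X$ satisfies $h(x)\ge\min\{\ell_j,U_j\}$, which is (2).

If $x_j$ is generated, then $\ell_j<U_j$, so (2) reads $\ell_j\le\vartheta$. The left side of (3) is the term $i=i_j$ of $h_k(x_j)$, and $h_k(x_j)\le\ell_j$. □

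**Theorem 2.1.** The values $\ell_j$ are nondecreasing, and $\ell_j\le\vartheta$ whenever $x_j$ is generated. If the algorithm stops, then $\bar x$ solves (P). Otherwise, $\ell_j\to\vartheta$, $\mu_j\to\vartheta$, and all accumulation points of $\{x_j\}$ solve (P).

**Proof.** Adding a cut cannot lower $\ell_j$, and the bound $\ell_j\le\vartheta$ is part of (3). At a stop in Step 4, (2) gives $h(\bar x)=U_j\le\vartheta$. At a stop in Step 2, (1) with $\alpha_j=0$ shows that $z_j$ minimizes $f$, so $h(\bar x)\le\mu_j\le\vartheta$.

Suppose that the algorithm never stops, and put $\ell:=\lim_j\ell_j\le\vartheta$. By (3) and the Cauchy–Schwarz inequality,

$$
\mu_k-\ell_j\le N\|z_j-z_k\|,\qquad\text{for all }k<j. \tag{4}
$$

Fix $\epsilon>0$. By (4), the points $z_k$ with $\mu_k>\ell+\epsilon$ are pairwise more than $\epsilon/N$ apart. They lie in the bounded set $\bigcup_i w_i(\mathscr X)$, so there are only finitely many such $k$. For all other $k$,

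$$
\vartheta\le\mu_k\le\ell+\epsilon\le\vartheta+\epsilon .
$$

Hence $\ell=\vartheta$ and $\mu_k\to\vartheta$. The last assertion follows from the continuity of $h$. □

The argument also counts iterations.

**Corollary 2.1.** Suppose that a ball of radius $R$ contains all the sets $w_i(\mathscr X)$. If $j\ge1$, $x_j$ is generated, and $U_j-\ell_j>\epsilon>0$, then $j+1\le(1+2NR/\epsilon)^p$.

**Proof.** For $k<l\le j$, (4) gives $N\|z_l-z_k\|\ge\mu_k-\ell_l\ge U_j-\ell_j>\epsilon$. The balls of radius $\epsilon/(2N)$ about $z_0,\dots,z_j$ are therefore disjoint. They lie in a ball of radius $R+\epsilon/(2N)$, and comparing volumes gives the bound. □

Theorem 2.1 contains Propositions 2.1 and 2.2 of Ref. 1. The proof there follows the compactness argument of Kelley and Plastria (Refs. 5 and 2) and bounds a cut by the term active at the *old* iterate. It therefore has to extract a convergent subsequence of $\{x_j\}$ and pass through the continuity of $h$ and of each $w_i$, and it treats accumulation points and lower bounds by two separate estimates. With (3), both limits come from one estimate, which uses only that the $z_j$ are bounded. In addition, (2) replaces the case distinction on whether an optimal point has already been visited.

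Two ingredients are borrowed. Inequality (2) expresses the view of lower subgradients as truncated affine minorants, developed by Martínez-Legaz (Ref. 6). Packing separated points is a standard device for cutting plane methods; Mutapcic and Boyd (Ref. 7), for example, apply it to the iterates in $\mathbb R^n$. Here (3) allows the packing to take place in $\mathbb R^p$. No modulus of continuity of the $w_i$ is then needed, and the bound in Corollary 2.1 depends only on $p$ and $NR/\epsilon$.

## 3. Generalized Fractional Programs

Now let $p=2$, $w_i=(u_i,v_i)$, and $f(y)=y_1/y_2$, where every $v_i$ is positive on $\mathscr X$. Let $\delta>0$ and $\Delta$ be the smallest and largest values taken by the $v_i$ on $\mathscr X$. Take for $\mathscr K$ a compact rectangle that contains all $w_i(\mathscr X)$ and whose second side is $[\delta,\Delta]$. Put

$$
g(x,\mu):=\max_{i\in I}\{u_i(x)-\mu v_i(x)\},\qquad F(\mu):=\min_{x\in\mathscr X}g(x,\mu).
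$$

Since $g(x,\mu)$ has the sign of $h(x)-\mu$, we have $F(\vartheta)=0$ and $F(h(x))\le0$ for all $x\in\mathscr X$.

The Dinkelbach-type algorithm (Ref. 3) starts from any $x_0\in\mathscr X$. Given $x_j$, it puts $\mu_j:=h(x_j)$ and returns $x_j$ if $F(\mu_j)=0$. Otherwise, it takes for $x_{j+1}$ any minimizer of $g(\cdot,\mu_j)$ on $\mathscr X$.

As in Ref. 1, we use the vectors $\alpha(z):=\delta^{-1}(1,-f(z))$, which are nonzero and bounded on $\mathscr K$. Since $\langle z,\alpha(z)\rangle=0$, all $y,z\in\mathscr K$ satisfy

$$
\langle y-z,\alpha(z)\rangle=\frac{y_1-f(z)y_2}{\delta}=\frac{y_2}{\delta}\,\bigl[f(y)-f(z)\bigr]. \tag{5}
$$

As $y_2/\delta\ge1$, this implies (1). So Section 2 applies with $\alpha_j=\alpha(z_j)$, and no stop occurs in Step 2. By (5), the cuts are

$$
h_k(x)=\mu_k+\frac{g(x,\mu_k)}{\delta}
=\max_{i\in I}\left\{\frac{u_i(x)}{\delta}-\mu_k\left(\frac{v_i(x)}{\delta}-1\right)\right\}. \tag{6}
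$$

**Theorem 3.1.** Apply the cutting plane method to the above program with $\alpha_j=\alpha(z_j)$.

(a) Consecutive iterates satisfy $\mu_j<\mu_{j-1}$ and

$$
\mu_j-\vartheta\le(1-\delta/\Delta)(\mu_{j-1}-\vartheta).
$$

(b) For each iterate $x_j$, we have $\max_{k\le j}h_k=h_j$ and $\ell_{j+1}=\mu_j+F(\mu_j)/\delta$. The runs of the method are exactly the runs of the Dinkelbach-type algorithm.

(c) Each iterate satisfies $0\le\mu_j-\vartheta\le-F(\mu_j)/\delta$. In a finite run, the last iterate is returned, and it is the only optimal iterate. In an infinite run, $\mu_j\to\vartheta$, $F(\mu_j)\to0=F(\vartheta)$, and all accumulation points of $\{x_j\}$ are optimal.

**Proof.** (a) Insert (5) into (3) with $k=j-1$, and use $\ell_j<U_j\le\mu_{j-1}$. This gives

$$
\mu_{j-1}-\mu_j\ \ge\ \frac{\delta}{v_{i_j}(x_j)}(\mu_{j-1}-\ell_j)\ \ge\ \frac{\delta}{\Delta}(\mu_{j-1}-\ell_j)\ >\ 0.
$$

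The rate follows because $\ell_j\le\vartheta$.

(b) The last expression in (6) is nonincreasing in $\mu_k$, so by (a) the newest cut dominates all earlier ones. Step 3 therefore minimizes $\mu_j+g(\cdot,\mu_j)/\delta$, which has the same minimizers as $g(\cdot,\mu_j)$ and the stated minimum. Since $U_{j+1}=\mu_j$, the test in Step 4 is $F(\mu_j)\ge0$, that is, $F(\mu_j)=0$. By induction on $j$, the two algorithms have the same stopping test and the same choices for the next iterate.

(c) We have $\ell_{j+1}=\mu_j+F(\mu_j)/\delta\le\mu_j=U_{j+1}$, so (2) is the error bound. The remaining claims follow from Theorem 2.1, the strict decrease of $\mu_j$, and $F(\mu_j)=\delta(\ell_{j+1}-\mu_j)$. □

In particular, the test $|F(\mu_j)|\le\epsilon\delta$ guarantees that $x_j$ is $\epsilon$-optimal.

Theorem 3.1 contains Lemma 3.2 of Ref. 1 and the consequences drawn from it. The index $i_j$ already appears in the proof of that lemma, for ratios only; our observation is that the same choice settles the general case. That proof first shows by contradiction that no iterate before the last is optimal, and only then obtains strict decrease. Here strict decrease is read directly from (3), and the statement about optimal iterates follows from it.

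Linear convergence is due to Crouzeix, Ferland, and Schaible (Ref. 3), who obtain it from estimates on $F$. The cutting plane analysis in Ref. 1 does not yield a rate, whereas here the rate comes from the same line as the strict decrease.

## 4. Denominators of Arbitrary Sign

We keep $u_i$ and $v_i$ continuous, but no longer require $v_i>0$ on $\mathscr X$. Instead, assume for all $i\in I$ and $x\in\mathscr X$ that

$$
u_i(x)\ge0,\qquad\text{and}\qquad u_i(x)=0\ \Longrightarrow\ v_i(x)>0. \tag{7}
$$

Let $\mathscr X_c:=\{x\in\mathscr X\mid v_i(x)>0\text{ for all }i\in I\}$, which need not be closed, and consider

$$
\text{(Q)}\qquad\vartheta_c:=\inf_{x\in\mathscr X_c}\ \max_{i\in I}\ u_i(x)/v_i(x).
$$

We write $h$ for the objective and define $g$ and $F$ on all of $\mathscr X$ as before.

**Theorem 4.1.** Assume (7), and let $x_0\in\mathscr X_c$. Then (Q) has an optimal solution. For $\mu\ge\vartheta_c$, the function $g(\cdot,\mu)$ has the same nonempty set of minimizers on $\mathscr X$ as on $\mathscr X_c$. The Dinkelbach-type algorithm, started at $x_0$ with its subproblems solved over $\mathscr X$, stays in $\mathscr X_c$. It satisfies parts (a) and (c) of Theorem 3.1 for (Q), with $\delta$ and $\Delta$ taken over the compact set $\{x\in\mathscr X_c\mid h(x)\le h(x_0)\}$.

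**Proof.** Note that $h\ge0$ on $\mathscr X_c$. Let $\mu\ge0$. If $u_i(x)\le\mu v_i(x)$ and $v_i(x)\le0$, then $u_i(x)=0$, contradicting (7). Hence

$$
\mathscr S_\mu:=\{x\in\mathscr X\mid g(x,\mu)\le0\}=\{x\in\mathscr X_c\mid h(x)\le\mu\}.
$$

The first description shows that $\mathscr S_\mu$ is compact. With $\mu_0=h(x_0)$, the second shows that $h$ is continuous on $\mathscr S_{\mu_0}\ni x_0$ and that its minimum there solves (Q).

For $\mu\ge\vartheta_c$, the set $\mathscr S_\mu$ is thus nonempty, so it contains all minimizers of $g(\cdot,\mu)$ on $\mathscr X$. The minimum and the minimizers are therefore the same on every set between $\mathscr S_\mu$ and $\mathscr X$. One such set is $\mathscr X_c$, and $\mathscr S_{\mu_0}$ is another when $\mu\le\mu_0$. By induction, every $x_j$ lies in $\mathscr S_{\mu_0}$, and the run is a run of the algorithm on that set. There all denominators are positive, so Theorem 3.1 applies. □

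This recovers Lemmas 4.1 and 4.2 of Ref. 1 and the resulting algorithm. The two descriptions of the level set are taken from that paper, where they are stated for one value of $\mu$. Using them for every $\mu\ge0$ removes the appeal made there to the parametric theory of Ref. 3.
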